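# Rate Assignment and Speed Limits in Contraction-based Control of Analytic Discrete-time Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based control treats the convergence rate as a design parameter. This article determines when that parameter can be chosen freely. The process is real-analytic with any number of inputs, tracking is local, and the controller has no preview of the reference. References range over an operating region: a compact set within which the process can be kept while remaining accessible. A dichotomy is proved. Either the process is equivalent, at generic points, to a strictly triangular system under static feedback, or every operating region has a speed limit that no stable causal controller can exceed. In the first case, control contraction metrics of every rate exist on compact sets that avoid an analytic exceptional set, and exact tracking there takes at most $n$ steps. For one input and an equilibrium with controllable linearisation, arbitrary rates are equivalent to feedback linearisability at that equilibrium. Matching bounds on the speed limit are derived for generic underactuated processes near such an equilibrium and for a class of sampled processes. A stirred tank reactor illustrates the results.

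**Keywords:** discrete-time nonlinear processes, discrete-time control contraction metric (DCCM), pole assignment, deadbeat tracking, backward-flatness, sampled-data control

## 1. Introduction

A flexibly operated plant receives its targets from an optimisation layer as production proceeds. Its controller must follow whichever feasible reference arrives, often without knowing how that reference will continue. For a linear plant, the achievable speed is settled by the pole assignment theorem [1]: every convergence rate is available exactly when the plant is controllable.

Contraction theory [2] and control contraction metrics [3] provide reference-independent tracking for nonlinear plants. Wei, McCloy and Bao [4] developed a discrete-time design in which a rate $\beta$ is selected and a metric is then sought by sum of squares programming. Rates can be assigned freely for feedback linearisable systems [3, 5]. These sufficient conditions leave open which other processes allow this. They also do not show whether infeasibility at a high rate is due to the metric or to the plant.

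Two recent lines of work are closest to this question. Picchiotti, Alves Lima and Girard [6] used an increasing sequence of subspaces to show that arbitrarily fast and fixed-time stabilisation are equivalent for switched linear systems. Kolar, Diwold and Schöberl [7] extended the feedback linearisation tests of [8, 9] to a test for forward-flatness. Schrotshamer, Kolar and Schöberl [10] applied that test in reversed time to characterise backward-flatness. The subspaces used below are those of [7, 10], and the idea that they govern arbitrary rates appears, for switched linear systems, in [6].

The nonlinear problem has two further difficulties. The subspaces depend on the state and degenerate on a singular set, so a lower bound on the error requires references that stay uniformly away from that set forever. In addition, a controller need not have a linearisation.

This article proves a nonlinear counterpart of the pole assignment theorem, for analytic processes and local tracking without preview.

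- Arbitrarily fast tracking on some operating region, by any stable causal controller, forces a triangular structure at generic points. That structure in turn gives DCCMs of every rate and deadbeat tracking away from an exceptional set (Theorem 4.3). No constant-rank hypothesis is imposed.
- Within distance $\varepsilon$ of an equilibrium with controllable linearisation, the best per-step error factor of a generic underactuated process has order $\varepsilon^{1/(\kappa-1)}$, where $\kappa$ is the largest controllability index (Theorem 5.2).
- Exact sampling is known to destroy feedback linearisability in general [11]. For single-input, control-affine, feedback linearisable processes of order $n\ge2$ with a nonzero curvature coefficient, the resulting best factor has order $h^{1/(n-1)}$ in the sampling period $h$ (Theorem 5.3).

In both quantitative results, a DCCM attains the optimal order among all stable causal controllers.

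Section 2 defines attainable rates. Section 3 develops the triangular structure. Section 4 proves the dichotomy, and Section 5 determines the size of the speed limit. Section 6 gives examples and Section 7 concludes.

**Notation.** A superscript $+$ denotes the next time step, and $e_i$ is a standard basis vector. On a connected open set, a *generic* set is the complement of the zeros of an analytic function that is not identically zero. It is open, dense and of full measure. The relation $a\asymp b$ means that $a/b$ stays between two positive constants.

## 2. Contraction Metrics and Attainable Tracking Rates

This section specifies the processes, references and controllers under study. Consider

$$x_{k+1}=F(x_k,u_k),\tag{1}$$

where $F:\mathcal X\times\mathcal U\to\mathcal X$ is real-analytic, and $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$ are open and connected. Polynomial models have this form. So does any analytic model near a stabilisable equilibrium, after a stabilising linear feedback. The differential dynamics are

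$$\delta_x^+=A\delta_x+B\delta_u,\qquad A=\partial_xF(x,u),\quad B=\partial_uF(x,u).$$

The process is *accessible from $x_0$* if, for some $k$, the map $(u_0,\dots,u_{k-1})\mapsto x_k$ has rank $n$ somewhere.

**Definition 2.1.** A compact set $\mathcal O\subset\mathcal X\times\mathcal U$ is an *operating region* if there is a nonempty compact set $\mathcal K\subset\mathcal X$ such that, for each $x\in\mathcal K$, the process is accessible from $x$ and the open set

$$\mathcal U(x)=\{u:\ (x,u)\in\operatorname{int}\mathcal O,\ F(x,u)\in\operatorname{int}\mathcal K\}$$

is nonempty.

Every compact neighbourhood of an equilibrium with controllable linearisation is an operating region. One may take for $\mathcal K$ a small Lyapunov ellipsoid of a stabilising linear feedback.

We assume that at least one operating region exists. The image of $F$ then has nonempty interior, so $\sigma\circ F\not\equiv0$ for every analytic $\sigma\not\equiv0$ on $\mathcal X$.

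A *reference in $\mathcal O$* is a solution of (1) with $(x_k^*,u_k^*)\in\mathcal O$ for all $k\ge0$. A *causal controller* is any rule that determines $u_k$ from $(x_j,x_j^*,u_j^*)_{j\le k}$. It may be discontinuous and may have unlimited memory.

**Definition 2.2.** A causal controller is *stable* on a compact set $\mathcal O$ if, for every $\eta>0$, there is $r>0$ such that

$$|x_0-x_0^*|<r\quad\Longrightarrow\quad |x_k-x_k^*|+|u_k-u_k^*|<\eta$$

for all $k$ and all references in $\mathcal O$. A stable controller *attains the factor* $\rho\in[0,1)$ if there is $r_0>0$ such that

$$\limsup_{k\to\infty}|x_k-x_k^*|^{1/k}\le\rho$$

for every such reference and every $|x_0-x_0^*|<r_0$. The infimum of the attainable factors is $\rho_*(\mathcal O)$, with $\rho_*(\mathcal O)=1$ if there is none.

No Lipschitz bound on the controller is required. We say that $\mathcal O$ has a *speed limit* if $\rho_*(\mathcal O)>0$.

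**Definition 2.3.** A *DCCM of rate* $\beta\in(0,1)$ on $\mathcal O$ is a symmetric matrix function $M(x)$, with $\alpha_1I\preceq M\preceq\alpha_2I$ for positive constants $\alpha_1,\alpha_2$, such that some bounded gain $K(x,u)$ satisfies

$$(A+BK)^\top M(F(x,u))(A+BK)\preceq(1-\beta)M(x)\quad\text{on }\mathcal O.\tag{2}$$

This is the condition of [4], with the gain allowed to depend on the input. The impossibility results below therefore also cover gains $K(x)$.

**Proposition 2.4.** *A DCCM of rate $\beta$ on $\mathcal O$ gives $\rho_*(\mathcal O)\le\sqrt{1-\beta}$.*

*Proof.* Apply $u=u^*+K(x^*,u^*)(x-x^*)$, and let $d_k$ be the norm of $x_k-x_k^*$ in $M(x_k^*)$. Taylor's formula gives $d_{k+1}\le(\sqrt{1-\beta}+Cd_k)d_k$ for small $d_k$, uniformly on $\mathcal O$. Stability and the stated factor follow. ∎

## 3. Feedback Nilpotent Processes

This section identifies the errors that can be removed in finitely many steps without preview. The geometry is that of [7, 10]. Proofs are included because Section 4 needs the exceptional sets to be zero sets of globally defined analytic functions.

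### 3.1. Removable Error Directions

Start from $N_0(x)=\{0\}$. Given subspaces $N_j(x)$, set

$$S_j(x,u)=\{\delta:\ A\delta\in N_j(F(x,u))+\operatorname{Im}B\}.\tag{3}$$

The next subspace $N_{j+1}(x)$ is the part of $S_j(x,u)$ common to generic inputs, in the following sense.

**Lemma 3.1.** *There are generic sets $\mathcal X_0\subseteq\mathcal X$ and $\mathcal R\subseteq\mathcal X\times\mathcal U$, and analytic involutive distributions of constant dimension on $\mathcal X_0$,*

$$0=N_0\subseteq N_1\subseteq\dots\subseteq N_n=N_{n+1},$$

*with the following properties for $0\le j\le n$.*

1. *On $\mathcal R$, both $x$ and $F(x,u)$ lie in $\mathcal X_0$, the dimension of $N_j(F)+\operatorname{Im}B$ is constant, and $N_{j+1}(x)\subseteq S_j(x,u)$.*
2. *If $\delta\in S_j(x,u)$ for a nonempty open set of inputs with $(x,u)\in\mathcal R$, then $\delta\in N_{j+1}(x)$.*
3. *For generic $(x,u^1,\dots,u^n)$, one has $N_{j+1}(x)=\bigcap_{i=1}^nS_j(x,u^i)$.*

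*Proof.* We construct analytic matrices $\Omega_j$ on $\mathcal X$ and put $N_j=\ker\Omega_j$, starting with $\Omega_0=I$.

By Cramer's rule, there is an analytic matrix $C_j(x,u)$ whose rows generically span the left kernel of $\Omega_j(F)B$. Put $H_j=C_j\Omega_j(F)A$. Stack the matrices $H_j(x,u^1),\dots,H_j(x,u^n)$, and let $r$ be the largest rank of this stack on $\mathcal X\times\mathcal U^n$.

Any intersection of subspaces of $\mathbb R^n$ is the intersection of at most $n$ of them. Hence, wherever the stack has rank $r$, its kernel equals $\bigcap_{u\in\mathcal U}\ker H_j(x,u)$. Fix inputs at which rank $r$ occurs for some $x$, and let $\Omega_{j+1}(x)$ be the stack at these inputs.

Let $\mathcal X_0$ be the set where $\Omega_0,\dots,\Omega_{n+1}$ have maximal rank. Let $\mathcal R$ be the set where $x,F(x,u)\in\mathcal X_0$ and all $\Omega_j(F)B$ and $C_j$ have maximal rank. Both sets are generic, and $S_j=\ker H_j$ on $\mathcal R$. This proves properties 1 and 3. Property 2 holds because $H_j(x,\cdot)\delta$ is analytic on the connected set $\mathcal U$.

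It suffices to prove the remaining assertions on the projection of $\mathcal R$, since that set is dense in $\mathcal X_0$. If $N_{j-1}\subseteq N_j$, then $S_{j-1}\subseteq S_j$, and so $N_j\subseteq N_{j+1}$. Equality propagates in the same way. The dimensions therefore increase strictly until they become constant, and $N_{n+1}=N_n$.

Suppose that $N_j$ is involutive. Near $F(x,u)$, with $(x,u)\in\mathcal R$, write $N_j=\ker D\pi$ for a submersion $\pi$. By property 1, two local vector fields $a,b$ in $N_{j+1}$ lift to analytic fields $(a(x),\nu_a(x,u))$ and $(b(x),\nu_b(x,u))$ that annihilate $\pi\circ F$. Their bracket also annihilates $\pi\circ F$, and its state component is $[a,b]$. Thus $[a,b]\in S_j$ locally, and property 2 gives $[a,b]\in N_{j+1}$. ∎

The dimension of $N_n$ is thus computed by differentiation, substitution and linear algebra.

### 3.2. Triangular Form

**Lemma 3.2.** *Let $\pi$ and $\pi^+$ be analytic submersions near $\bar x$ and $F(\bar x,\bar u)$, with $N=\ker D\pi$ and $N^+=\ker D\pi^+$. Suppose that, near $(\bar x,\bar u)$, the space $N^++\operatorname{Im}B$ has constant dimension and contains $AN$. Let $v$ be a maximal family of components of $\pi^+\circ F$ with independent input gradients at $(\bar x,\bar u)$. Then, locally and after ordering components,*

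$$\pi^+\circ F=(v,G(\pi,v))\tag{4}$$

*for an analytic map $G(\xi,v)$. Moreover, $A\delta\in N^++\operatorname{Im}B$ if and only if $\partial_\xi G\,D\pi\,\delta=0$.*

*Proof.* Write $\Phi=\pi^+\circ F$. The map $(\pi,v)$ is a submersion. Let $(\delta,\nu)$ lie in the kernel of its derivative. Then $\delta\in N$, so $D\Phi(\delta,\nu)=\partial_u\Phi\,\nu'$ for some $\nu'$. The $v$-components of this vector vanish. By constant rank, the rows of $\partial_uv$ span those of $\partial_u\Phi$, so the whole vector vanishes. Hence $\Phi$ is locally constant on the fibres of $(\pi,v)$, which proves (4).

Finally, $A\delta\in N^++\operatorname{Im}B$ means that $D\Phi(\delta,\nu)=0$ for some $\nu$. The equation $Dv(\delta,\nu)=0$ is always solvable for $\nu$. The remaining equations then reduce to $\partial_\xi G\,D\pi\,\delta=0$. ∎

**Definition 3.3.** The process is *feedback nilpotent* if an open dense subset of $\mathcal X$ carries nested analytic foliations $\mathcal F_0,\dots,\mathcal F_n$, the first of dimension $0$ and the last of dimension $n$, with the following property. Near each point of an open dense subset of $\mathcal X\times\mathcal U$, an analytic change of input $v=V(x,u)$, with $\partial_uV$ invertible, gives

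$$(z^j)^+=G_j(z^{j+1},\dots,z^n,v),\qquad j=1,\dots,n.\tag{5}$$

Here $z^1,\dots,z^n$ are blocks of local coordinates, possibly empty, near the current state and near its successor. The local leaves of $\mathcal F_j$ are the level sets of $\pi_j=(z^{j+1},\dots,z^n)$.

In (5), the state is a function of the last $n$ values of $v$. Thus $v$ is a backward-flat output in the sense of [10].

**Proposition 3.4.** *The process is feedback nilpotent if and only if $N_n=\mathbb R^n$. In that case, (5) holds near every point of $\mathcal R$, with $\mathcal F_j$ tangent to $N_j$.*

*Proof.* Suppose that $N_n=\mathbb R^n$. Frobenius' theorem gives coordinates adapted to the nested distributions. For $j=n-1,\dots,0$ in turn, select a maximal family of components of $\pi_j\circ F$ with independent input gradients, extending the previous family. Complete the last family with components of $u$ to obtain $V$. By Lemma 3.2, $\pi_j\circ F$ is a function of $(\pi_{j+1},V)$. This is (5).

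Conversely, setting $\delta_v=0$ in (5) gives $A\,T\mathcal F_{j+1}\subseteq T\mathcal F_j+\operatorname{Im}B$. Property 2 of Lemma 3.1, induction and continuity give $T\mathcal F_j\subseteq N_j$ wherever both are defined. Hence $N_n=\mathbb R^n$. ∎

## 4. Rate Assignment for Discrete-time Nonlinear Processes

This section shows that a process which is not feedback nilpotent has a speed limit on every operating region. The first step keeps the reference away from the states where the estimates degenerate.

### 4.1. Avoiding Singular States

**Lemma 4.1.** *Let $\mathcal O$ be an operating region and let $\sigma\not\equiv0$ be analytic on $\mathcal X$. Then the set $\mathcal K$ in Definition 2.1 can be chosen to contain no zero of $\sigma$.*

*Proof.* Start from any admissible $\mathcal K$. Let $Z_i$ be the set of initial states from which $\sigma(x_i)=0$ for every input sequence. Each $Z_i$ is closed in $\mathcal X$. It is nowhere dense because, by induction, $\sigma(x_i)$ is a nonzero analytic function of the initial state and the inputs. Analyticity also gives

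$$x\notin Z_{i+1}\quad\Longrightarrow\quad\{u:F(x,u)\in Z_i\}\text{ has measure zero}.\tag{6}$$

If the $k$-step input-to-state map from $x$ has rank $n$ somewhere, its image contains an open set. Then $x\notin Z_{k+i}$ for every $i\ge0$. The rank condition is open in $x$, so compactness gives $L\ge1$ with $\mathcal K\cap Z_L=\emptyset$.

Compactness also gives $\mu>0$ such that each $\mathcal U(x)$, $x\in\mathcal K$, has measure at least $\mu$. All these sets lie in one compact set $\mathcal U_0\subset\mathcal U$. Since $\mathcal K$ has nonempty interior, we can fix $\hat x\in\mathcal K$ outside $Z_0\cup\dots\cup Z_{L-1}$.

Put $\mathcal K_L=\mathcal K$. For $i=L-1,\dots,0$, we choose $c_i>0$ and put

$$\mathcal K_i=\{x\in\mathcal K:\operatorname{dist}(x,Z_i)\ge c_i\}.$$

To choose $c_i$, let $m_t(x)$ be the measure of $\{u\in\mathcal U_0:\operatorname{dist}(F(x,u),Z_i)\le t\}$. This function is upper semicontinuous in $x$, by Fatou's lemma. By (6), it decreases to zero as $t\downarrow0$ at each point of the compact set $\mathcal K_{i+1}$. The open sets $\{m_t<\mu/L\}$ therefore increase and cover $\mathcal K_{i+1}$, so one of them contains it. Take $c_i\le\operatorname{dist}(\hat x,Z_i)$ so small that $m_{c_i}<\mu/L$ on $\mathcal K_{i+1}$.

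The compact set $\mathcal K'=\bigcap_{i=0}^L\mathcal K_i$ contains $\hat x$ and misses $Z_0$. For $x\in\mathcal K'$, the $L$ excluded sets of inputs have total measure less than $\mu$. Some $u\in\mathcal U(x)$ therefore satisfies $\operatorname{dist}(F(x,u),Z_i)>c_i$ for every $i<L$. For this input, $F(x,u)\in\operatorname{int}\mathcal K'$. ∎

### 4.2. The Speed Limit

**Theorem 4.2.** *If $N_n\ne\mathbb R^n$, then $\rho_*(\mathcal O)>0$ for every operating region $\mathcal O$.*

*Proof.* Write $N=N_n=N_{n+1}$. We construct a reference along which the error transverse to the leaves of $N$ shrinks by at most a fixed factor per step.

*Choice of inputs.* By Lemma 3.1, there is an analytic $\Delta\not\equiv0$ on $\mathcal X\times\mathcal U^n$ such that $\Delta(x,u^1,\dots,u^n)\ne0$ implies

$$(x,u^i)\in\mathcal R\ \text{ for all }i,\qquad\bigcap_{i=1}^nS_n(x,u^i)=N(x).\tag{7}$$

Apply Lemma 4.1 to $\Delta$ with suitable fixed inputs. We may then assume that $\Delta(x,\cdot)\not\equiv0$ for every $x\in\mathcal K$. For each $\bar x\in\mathcal K$, the open set $\mathcal U(\bar x)$ consequently contains inputs $u^1,\dots,u^n$ that satisfy (7).

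*One step.* Choose submersions $\pi$ near $\bar x$ and $\pi^i$ near $F(\bar x,u^i)$ whose derivatives have kernel $N$. Lemma 3.2 gives

$$\pi^i\circ F=(v_i,G_i(\pi,v_i))\quad\text{near }(\bar x,u^i).$$

Let $L_i$ be the value of $\partial_\xi G_i$ at this point. By (7) and the last assertion of Lemma 3.2, the matrices $L_i$ have no common nonzero null vector. Hence $\max_i|L_i\xi|\ge2\gamma|\xi|$ for some $\gamma>0$ and all $\xi$.

Restrict each $G_i$ to a product of small balls on which it is Lipschitz and $\|\partial_\xi G_i-L_i\|\le\gamma$. Take a ball around $\bar x$ and a number $\eta>0$ so small that these bounds apply to all states in the ball and all inputs with $|u-u^i|<\eta$. We also require $u^i\in\mathcal U(x^*)$ for every $x^*\in\mathcal K$ in the ball.

Given $x$ and $x^*$ in the ball, put $\xi=\pi(x)-\pi(x^*)$. Select $i$ with $|L_i\xi|\ge2\gamma|\xi|$, and set $u^*=u^i$. This choice depends only on $(x,x^*)$. For any response with $|u-u^*|<\eta$, write $v=v_i(x,u)$ and $v^*=v_i(x^*,u^*)$. Then

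$$\begin{aligned}\gamma|\xi|&\le|G_i(\pi(x),v)-G_i(\pi(x^*),v)|\\&\le|G_i(\pi(x),v)-G_i(\pi(x^*),v^*)|+C|v-v^*|\\&\le(1+C)\,|\pi^i(F(x,u))-\pi^i(F(x^*,u^*))|.\end{aligned}\tag{8}$$

*Uniformity.* Cover $\mathcal K$ by finitely many of these balls, taken with half their radii. Assign to each $x^*\in\mathcal K$ one such half-ball containing it. Using the corresponding submersion, put $d(x,x^*)=|\pi(x)-\pi(x^*)|$.

Two submersions with the same kernel differ locally by a diffeomorphism. Only finitely many submersions occur here, and each is used with reference points in a compact subset of its domain. After decreasing $\eta$, the separations that they assign to points less than $\eta$ apart are therefore uniformly comparable. By (8), there is $\rho_0>0$ such that

$$d(x^+,x^{*+})\ge\rho_0\,d(x,x^*)\tag{9}$$

whenever $x^*\in\mathcal K$, the input $u^*$ is selected as above, and $|x-x^*|+|u-u^*|<\eta$. Also $d(x,x^*)\le C|x-x^*|$.

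*The reference.* Fix a stable causal controller and a state $x_0^*\in\mathcal K$. Since $N\ne\mathbb R^n$, there are states $x_0$ arbitrarily close to $x_0^*$ with $d(x_0,x_0^*)>0$. Select $u_k^*$ recursively from $(x_k,x_k^*)$ by the rule above. Causality ensures that $x_k$ is determined before $u_k^*$ is selected.

Each finite reference obtained in this way ends in $\mathcal K$, so it extends to an infinite reference in $\mathcal O$. For a small enough initial error, stability therefore keeps every state and input error below $\eta$. The recursion defines a reference along which (9) holds at every step. Hence $|x_k-x_k^*|\ge c\rho_0^k$ for some $c>0$, and the controller attains no factor below $\rho_0$. ∎

### 4.3. Necessary and Sufficient Conditions

**Theorem 4.3.** *For an analytic process (1) that has an operating region, the following are equivalent.*

*(a) The process is feedback nilpotent, that is, $N_n=\mathbb R^n$.*

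*(b) Some operating region admits DCCMs of every rate $\beta\in(0,1)$.*

*(c) On some operating region, a stable causal controller gives $x_k=x_k^*$ for all $k\ge n$ and all sufficiently small initial errors.*

*(d) Some operating region has $\rho_*=0$.*

*If these conditions hold, then the metrics in (b) and the controller in (c) exist on every compact subset of $\mathcal R$. One gain serves all rates, and the controller is memoryless. Moreover, every operating region contains an operating region that lies in $\mathcal R$.*

*Proof.* Proposition 2.4 gives (b)⇒(d), and (c)⇒(d) is immediate. Theorem 4.2 and Proposition 3.4 give (d)⇒(a). Assume (a), and fix a compact subset of $\mathcal R$.

Let $\Pi_j(x)$ be the orthogonal projector onto $N_j(x)\cap N_{j-1}(x)^\perp$. Let $P_j$ be the orthogonal projector onto $N_j(F(x,u))^\perp$. Define

$$K=-\sum_{j=1}^n(P_{j-1}B)^\dagger P_{j-1}A\,\Pi_j(x),\qquad\Theta(x)=\sum_{j=1}^n\theta^{-j}\Pi_j(x),$$

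where $\dagger$ denotes the pseudoinverse and $0<\theta<1$. The ranks involved are constant, so $K$ is continuous. Property 1 of Lemma 3.1 gives $(A+BK)N_j(x)\subseteq N_{j-1}(F)$. Consequently,

$$\Theta(F)(A+BK)\Theta(x)^{-1}=\sum_{i<j}\theta^{j-i}\,\Pi_i(F)(A+BK)\Pi_j(x)=O(\theta),$$

uniformly on the compact set. For any $\beta<1$, the metric $M=\Theta^2$ satisfies (2) when $\theta$ is small.

For deadbeat tracking, cover the compact set by finitely many neighbourhoods, each relatively compact in one where (5) holds. Select one according to $(x^*,u^*)$ and solve

$$V(x,u)=V(x^*,u^*)$$

for $u$ near $u^*$. Then $|u-u^*|+|x^+-x^{*+}|\le C|x-x^*|$ for small errors. By (5), the equality $\pi_{j+1}(x)=\pi_{j+1}(x^*)$ implies $\pi_j(x^+)=\pi_j(x^{*+})$. For sufficiently close points, these equalities do not depend on the chart. The condition on $\pi_n$ is empty and $\pi_0$ is a coordinate system, so the error vanishes after $n$ steps.

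Finally, let $\mathcal O$ be any operating region, and write $\mathcal R=\{\Delta\ne0\}$. By Lemma 4.1, choose $\mathcal K$ so that $\Delta(x,\cdot)\not\equiv0$ on it. Each $x\in\mathcal K$ then has an input $u\in\mathcal U(x)$ with $(x,u)\in\mathcal R$, and the same input works for nearby states. Finitely many small closed balls around such pairs form an operating region in $\mathcal O\cap\mathcal R$. This proves (b) and (c). ∎

With one input, the exceptional set can be removed at the equilibrium.

**Corollary 4.4.** *Let $m=1$, and let the origin be an equilibrium with controllable linearisation. Then $\rho_*=0$ on some compact neighbourhood of the origin if and only if the process is locally static feedback linearisable there. In that case, some such neighbourhood admits DCCMs of every rate.*

*Proof.* For the shift $z^+=(z_2,\dots,z_n,v)$, the choice $\delta_v=0$ and the metrics $\operatorname{diag}(\theta^{-2j})$ give every rate. These pull back under a linearising transformation.

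Conversely, suppose that $\rho_*=0$, so that $N_n=\mathbb R^n$. Put the linearisation in controller canonical form, with $B(0,0)=e_n$. We show by induction that $N_j$ extends analytically to the origin, with $N_j(0)=\operatorname{span}(e_1,\dots,e_j)$.

Assume this for some $j<n$. Near the origin, $N_j(F)+\operatorname{Im}B$ has dimension $j+1$ and $[A\ B]$ has rank $n$. Hence $S_j$ is analytic of dimension $j+1$, with value $\operatorname{span}(e_1,\dots,e_{j+1})$ at the origin. Since $N_n=\mathbb R^n$, we have $\dim N_{j+1}>j$. Therefore $N_{j+1}(x)=S_j(x,u)$ on $\mathcal R$ near the origin. By continuity, $S_j$ is independent of $u$ and extends $N_{j+1}$.

Involutivity and the inclusions persist by continuity. The proof of Proposition 3.4 now gives (5) at the origin, with a single state chart. The state after $n$ steps is a function $\Psi(v_0,\dots,v_{n-1})$ of the inputs alone. Controllability makes $\Psi$ a local diffeomorphism. In the coordinates $\Psi^{-1}$, the process is the shift. ∎

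The absence of preview is essential. Near such an equilibrium, a controller that knows the next $n$ reference inputs can always reach the reference in $n$ steps, by the implicit function theorem.

## 5. The Size of the Speed Limit

This section derives matching upper and lower bounds in two situations where the differential dynamics are close to chains of delays. The maps need only be defined near the regions considered.

### 5.1. Perturbed Delay Chains

Fix chain lengths $\kappa_1,\dots,\kappa_m\ge1$ with sum $n$ and maximum $\kappa\ge2$. Consider analytic processes on compact sets $\mathcal O_\varepsilon$, for small $\varepsilon>0$.

We allow an invertible linear change of $\delta_x$ that depends continuously on $x$. We also replace $\delta_u$ by a linear function $\nu$ of $(\delta_x,\delta_u)$ that is invertible in $\delta_u$ and depends continuously on $(x,u)$. Both changes may depend on $\varepsilon$. Writing $\delta_{a,\kappa_a+1}=\nu_a$, suppose that the differential dynamics become

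$$\delta^+_{a,\kappa_a}=\nu_a,\qquad\delta^+_{a,i}=\delta_{a,i+1}+\varepsilon\sum_{b=1}^m\sum_{j=1}^{\kappa_b+1}q_{ai}^{bj}(x,u)\,\delta_{b,j}\quad(i<\kappa_a),\tag{10}$$

with coefficients bounded uniformly in $\varepsilon$. Let $Q(x,u)$ be the matrix with entries $q_{a,\kappa-1}^{b1}$, where $a$ ranges over the chains of length $\kappa$ and $b$ over all chains.

**Lemma 5.1.** *For small $\varepsilon$, there is a DCCM on $\mathcal O_\varepsilon$ with $\sqrt{1-\beta}\le C\varepsilon^{1/(\kappa-1)}$.*

*Suppose further that there are $\gamma>0$ and nonempty state sets $\Lambda_\varepsilon$ with the following property. For each $x\in\Lambda_\varepsilon$ and $w\in\mathbb R^m$, there are pairs $(x,u),(x,u')\in\mathcal O_\varepsilon$, with successors in $\Lambda_\varepsilon$, such that*

$$|(Q(x,u)-Q(x,u'))w|\ge2\gamma|w|.\tag{11}$$

*Then $\rho_*(\mathcal O_\varepsilon)\asymp\varepsilon^{1/(\kappa-1)}$.*

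*Proof.* Put $\lambda=\varepsilon^{1/(\kappa-1)}$ and $\delta_{a,i}=\lambda^iy_{a,i}$. Let $y$ collect the state components, let $\hat y$ also include the input components, and let $w=(y_{b,1})_b$.

In $\lambda^{-1}y^+_{a,i}$, the coefficient $q_{ai}^{bj}$ is multiplied by $\lambda^{(\kappa-1-i)+(j-1)}$. This exponent is positive unless $i=\kappa-1$ and $j=1$. Hence

$$\lambda^{-1}y^+=(y_{a,i+1})_{a,\,i\le\kappa_a}+EQw+O(\lambda|\hat y|),\tag{12}$$

where $E$ inserts a vector into the rows $(a,\kappa-1)$ of the longest chains. With $\nu=0$, we obtain $|y^+|\le C\lambda|y|$. Thus $|y|^2$ defines the required DCCM.

For the lower bound, the leading part of (12) in those rows is $(y_{a,\kappa})_a+Qw$. It does not involve $\nu$. By (11), one of the two inputs makes its norm at least $\gamma|w|$. The first term of (12) contains every component of $\hat y$ other than $w$, and $Q$ is bounded. For this input and small $\lambda$, it follows that

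$$|y^+|\ge2c\lambda|\hat y|\quad\text{for every }\nu,\tag{13}$$

where $c>0$ is independent of $\varepsilon$.

Apply the same linear changes, evaluated on the reference, to the actual state and input errors. For fixed $\varepsilon$, the Taylor remainder is at most $c\lambda|\hat y|$ when these errors are small. Select reference inputs recursively as in Theorem 4.2. Under any stable causal controller, and for small initial errors, this gives $|y_{k+1}|\ge c\lambda|y_k|$ for all $k$. Hence $\rho_*\ge c\lambda$. Proposition 2.4 gives the upper bound. ∎

### 5.2. Small Operating Regions

Let the origin be an equilibrium with controllable linearisation and $\operatorname{rank}B=m<n$. Put the linearisation in Brunovský form by a linear change of state and a linear feedback. The chain lengths $\kappa_a$ are the controllability indices, and $\kappa\ge2$. Let $\mathcal O_\varepsilon$ be the closed ball of radius $\varepsilon$ in $(x,u)$.

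**Theorem 5.2.** *Suppose that the matrix*

$$\left(\frac{\partial^2F_{a,\kappa-1}}{\partial u_l\,\partial x_{b,1}}(0,0)\right)_{(a,l),\,b},\qquad\kappa_a=\kappa,\quad1\le l,b\le m,\tag{14}$$

*has rank $m$. Then $\rho_*(\mathcal O_\varepsilon)\asymp\varepsilon^{1/(\kappa-1)}$ as $\varepsilon\to0$, and a DCCM attains this order.*

*Proof.* Take $\nu_a=\delta^+_{a,\kappa_a}$, so that $\delta_u=\nu+O(\varepsilon|(\delta_x,\nu)|)$. The other rows have no input term at the origin. Hence (10) holds, with

$$\varepsilon Q_{ab}(x,u)=\frac{\partial F_{a,\kappa-1}}{\partial x_{b,1}}(x,u)+O(\varepsilon^2).$$

Use the inputs $0,t\varepsilon e_1,\dots,t\varepsilon e_m$ and the box

$$\Lambda_\varepsilon=\{x:|x_{a,i}|\le2^{\kappa+1-i}t\varepsilon\}.$$

For a small fixed $t>0$, all the resulting pairs lie in $\mathcal O_\varepsilon$. The linear part maps the box into half of itself and the remainder is $O(\varepsilon^2)$, so the box is invariant.

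The difference $Q(x,t\varepsilon e_l)-Q(x,0)$ is $t$ times the $l$-th block of (14), up to $O(\varepsilon)$. The rank hypothesis therefore gives (11), and Lemma 5.1 applies. ∎

The matrix (14) has at least $m$ rows. Its rank condition holds for an open dense set of quadratic terms, also within the class of control-affine processes. For a generic linear part, $\kappa=\lceil n/m\rceil$.

### 5.3. Sampled Processes

Let $n\ge2$, and consider the analytic continuous-time process

$$\dot z_i=z_{i+1}\quad(i\le n-2),\qquad\dot z_{n-1}=p(z),\qquad\dot z_n=s(z)+u,\tag{15}$$

with $p(0)=s(0)=0$ and $p_n(0)\ne0$. Subscripts on $p$ denote partial derivatives.

Every single-input process $\dot x=f(x)+g(x)u$ that is feedback linearisable at an equilibrium has this form locally. As coordinates, take a linearising output, its first $n-2$ derivatives, and a function $z_n$ with $L_gz_n=1$.

**Theorem 5.3.** *Suppose that $p_{nn}(0)\ne0$, and let $\mathcal O$ be a sufficiently small compact neighbourhood of the origin. Then the exact zero-order-hold discretisation of (15) with period $h$ satisfies*

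$$\rho_*(\mathcal O)\asymp h^{1/(n-1)}\qquad(h\to0),$$

*and a DCCM attains this order.*

*Proof.* On one sampling interval, put $\tau=t/h$ and

$$\zeta_i=h^{i-1}\delta_{z_i}\ \ (i<n),\qquad\zeta_n=h^{n-1}p_n(z(t))\,\delta_{z_n},\qquad\omega=h^np_n(z(0))\,\delta_u.$$

The quotient $\dot p_n/p_n$ is affine in $u$, with slope $\chi=p_{nn}/p_n$. With $J$ the upper shift matrix, the variational equation becomes

$$\frac{d\zeta}{d\tau}=J\zeta+e_n\omega+h\chi u\,e_n(\zeta_n+\tau\omega)+hR(\zeta,\omega)+O(h^2|(\zeta,\omega)|).\tag{16}$$

Here $\chi$ is evaluated at $z(0)$. The linear map $R$ depends on $z(0)$ and $\tau$, but not on $u$.

At $h=0$, one step is described by the controllable pair

$$\Phi=e^J,\qquad\Gamma=\int_0^1e^{J(1-\tau)}e_n\,d\tau.$$

Use its Brunovský coordinates, and let $\nu$ be the last coordinate of the successor. This gives (10) with one chain and $\varepsilon=h$. It remains to find how the scalar $Q$ depends on $u$.

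Let $\ell$ be the $(n-1)$-st Brunovský coordinate. The last basis vector is parallel to $\Gamma$, and the first $n-2$ span the same space as $\Phi^{-1}\Gamma,\dots,\Phi^{-(n-2)}\Gamma$. Thus $\ell(\Phi^{-j}\Gamma)=0$ for $0\le j\le n-2$. Define

$$\psi(\tau)=\int_0^\tau\ell\big(e^{J(1-\tau')}e_n\big)\,d\tau'.$$

This is a nonzero polynomial of degree at most $n$, and $\psi(j+1)-\psi(j)=\ell(\Phi^{-j}\Gamma)$. Its zeros are therefore exactly $0,1,\dots,n-1$. In particular, it has constant sign on $(0,1)$.

At $h=0$, the first basis vector with $\nu=0$ gives the solution that ends at $\zeta(1)=0$. Up to a nonzero factor, this solution has $\omega=1$ and $\zeta_n=\tau-1$. By variation of constants in (16), the coefficient of $\chi u$ in $Q$ is a nonzero multiple of

$$\int_0^1\psi'(\tau)(2\tau-1)\,d\tau=-2\int_0^1\psi(\tau)\,d\tau\ne0.$$

Hence $Q(z,u)=c_n\chi(z)u+Q_0(z)+O(h)$ with $c_n\ne0$.

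The linearisation of (15) is controllable. Choose a stabilising linear feedback $K_0z$ and a small Lyapunov ellipsoid $\Lambda$. For a small fixed $\alpha>0$, the Lyapunov derivative under either input $K_0z\pm\alpha$ is strictly negative near the boundary of $\Lambda$. Both sampled maps therefore preserve $\Lambda$ for all small $h$, and the corresponding pairs lie in $\mathcal O$. Since $\chi(0)\ne0$, these two inputs satisfy (11) uniformly in $h$. Lemma 5.1 completes the proof. ∎

The best decay exponent per unit time is consequently

$$-\frac{\ln\rho_*}{h}=\frac{\ln(1/h)+O(1)}{(n-1)h}.$$

## 6. Illustrative Examples

**A stirred tank reactor.** Consider a reactor of the type studied in [4], with concentration $x_1$, temperature $x_2$ and heat input $u$:

$$\dot x_1=D(C_{A0}-x_1)-k(x_2)x_1,\qquad\dot x_2=s(x_1,x_2)+u.$$

Here $D$ is the dilution rate, $s$ is the analytic heat balance, and $k(T)=\sum_{i=1}^3k_{i0}e^{-E_i/(RT)}$. After translation to a steady state, this is (15) with $n=2$, $p_2=-k'x_1$ and $p_{22}=-k''x_1$.

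We have $k'>0$, and $k''>0$ whenever $T<\min_iE_i/(2R)$. For the activation energies in [4], that threshold exceeds $3000$ K. Theorem 5.3 therefore applies at every steady state below this temperature with $x_1>0$. It gives $\rho_*\asymp h$, and the infimum of $1-\beta$ over all DCCMs has order $h^2$.

The Euler model is feedback linearisable, with coordinates $(x_1,x_1^+)$. By Corollary 4.4, it admits DCCMs of every rate. The Euler model thus certifies rates that no stable causal controller can deliver on the exactly sampled reactor.

**The two kinds of flatness.** The following pair is taken from [10]:

$$x^+=(x_4,\ u_2,\ x_3+x_2x_4+x_1u_2,\ u_1),\tag{17}$$

$$x^+=(u_1,\ u_2,\ x_3-x_1u_2-x_2u_1,\ x_1).\tag{18}$$

It is shown there that (17) is backward-flat but not forward-flat, and that (18) is forward-flat. Both have controllable linearisation at $x=(1,0,0,1)$, $u=(1,0)$.

For (17), the recursion gives $N_1=\operatorname{span}(e_2-x_4e_3)$, $N_2=\operatorname{span}(e_1,e_2,e_3)$ and $N_3=\mathbb R^4$. Every rate is available on suitable operating regions, although the process is not static feedback linearisable.

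For (18), membership of $S_0$ or $S_1$ requires $\delta_3-u_2\delta_1-u_1\delta_2=0$. Thus $N_1=N_2=\operatorname{span}(e_4)$, and every operating region has a speed limit. Forward-flatness therefore does not suffice for rate assignment without preview.

**The exceptional set.** Consider

$$x^+=(u_1,\ x_3+u_2x_2+u_1^2,\ u_2).$$

Its linearisation at the origin is controllable. Also $N_1=\operatorname{span}(e_1)$, and $N_1+\operatorname{Im}B=\mathbb R^3$ when $u_1\ne0$. The process is therefore feedback nilpotent.

Along references with $u_1\equiv0$, however, $(\delta_2,\delta_3)$ obeys the differential dynamics of $(x_2,x_3)^+=(x_3+u_2x_2,u_2)$. That system satisfies (14). By (13), some reference in $\mathcal O_\varepsilon$ prevents these variations from decaying faster than $(c\varepsilon)^k$, whatever gain is used. No neighbourhood of the origin admits DCCMs of every rate. With several inputs, the exceptional set in Theorem 4.3 cannot be omitted.

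## 7. Conclusion

For analytic processes tracked locally and without preview, free choice of the contraction rate on some operating region was shown to be equivalent to feedback nilpotence. Every other process has a speed limit on each operating region. That limit binds all stable causal controllers, so no richer class of metrics or control laws can remove it. Its exact order was obtained for generic underactuated processes near an equilibrium with controllable linearisation and for a class of sampled processes. In both cases, a DCCM is optimal up to a constant factor. For several inputs, the rates attainable by a feedback nilpotent process on regions that meet the exceptional set remain to be characterised.
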